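\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\ri}{\mathrm i}
\newcommand{\re}{\mathrm e}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\Hk}{{H^1_k}}
\newcommand{\av}[1]{\langle #1\rangle_j}
\newcommand{\mD}{\mathsf D}

\title{Sharp mesh conditions and GMRES bounds\\ for a coercive formulation of the Helmholtz equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Moiola--Spence formulation of the Helmholtz impedance problem on Lipschitz domains that are star-shaped with respect to a ball. It is discretised with $C^1$ elements and solved by weighted GMRES with a symmetric positive-definite preconditioner. For smooth $k$-oscillatory solutions whose norm controls the data, Diwan, Moiola and Spence proved that the method with least-squares weight $1/3$ reaches a fixed relative accuracy in $O(k\log k)$ iterations if $hk^{7/4}$ is small. Under the same hypotheses we show that, for cubic elements, $hk^{4/3}$ small and $O(k)$ iterations suffice. With $k$-dependent parameters in the formulation and the preconditioner, we obtain $hk^{6/5}$ with $O(k^{3/5})$ iterations, and $hk^{7/6}$ with $O(k^{3/4}\log k)$ iterations. These upper bounds hold in any dimension and have analogues for every degree $p\ge2$.

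Sharpness is proved for a 1-d plane wave and Hermite cubics: the three mesh exponents are optimal over quasi-uniform meshes, and the first two iteration counts are optimal on sufficiently fine meshes. For this example on uniform meshes, the exponent of the original method is exactly $5/4$, and not the value $6/5$ suggested by earlier experiments.
\end{abstract}

\section{Introduction: the questions addressed in this paper}

Moiola and Spence \cite{MS} found a variational formulation of the Helmholtz impedance problem, the \emph{MS formulation}, that is coercive for every wavenumber $k$ on domains star-shaped with respect to a ball. It contains a least-squares weight $A$ and a multiplier parameter $\beta$. Diwan, Moiola and Spence \cite{DMS} analysed its $h$-version discretisation for $A=1/3$ and $A=k^2$, with $\beta$ bounded. They gave conditions on the meshwidth $h$ and on the number of preconditioned GMRES iterations under which the relative error is small uniformly in $k$. For $A=1/3$ and cubic elements their theorem needs $hk^{7/4}$ to be small, whereas their experiments point to $hk^{6/5}$. This leaves two questions.
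\begin{enumerate}
\item[Q1.] What are the correct mesh condition and iteration count for $A=1/3$?
\item[Q2.] Can other values of $A$ and $\beta$ give the mesh condition known for the standard formulation with degree $p$, namely $hk^{(2p+1)/(2p)}$ small, together with a sublinear iteration count?
\end{enumerate}
The table gives our answers for $p=3$. All entries concern the relative $H^1_k$ error. Ours require the domain to be Lipschitz and star-shaped with respect to a ball, the discrete space to have the usual approximation property (Assumption \ref{ass:V}), and the solution to be smooth and $k$-oscillatory with controlled data (Assumption \ref{ass:u}). These hypotheses are implied by those of \cite{DMS}.
\begin{center}
\begin{tabular}{|l|llll|}\hline
 & $A$ & $\beta$ & must be small & iterations\\\hline
\cite[Theorem 5.2]{DMS} & $1/3$ & fixed & $hk^{7/4}$ & $k\log k$\\
\cite[Theorem 5.3]{DMS} & $k^2$ & fixed & $hk^{3/2}$ & $1$\\\hline
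Theorem \ref{thm:1}(i) & $1/3$ & fixed & $hk^{4/3}$ & $k$\\
Theorem \ref{thm:1}(ii), $6/5\le a\le3/2$ & $k^{4(a-1)}$ & fixed & $hk^{a}$ & $k^{3-2a}$\\
Theorem \ref{thm:2} & $k^{5/6}$ & $\sim k^{1/6}$ & $hk^{7/6}$ & $k^{3/4}\log k$\\\hline
\end{tabular}
\end{center}
The first and third rows concern the same discretisation and the same preconditioner. The second row is the endpoint $a=3/2$ of the fourth. Theorem \ref{thm:3} shows, by 1-d examples, that no mesh exponent in the last three rows can be lowered, nor can any positive iteration exponent in the third and fourth rows. It also shows that, for $A=1/3$, smallness of $hk^{6/5}$ is insufficient even on uniform meshes.

We treat the Galerkin error in \S\ref{sec:acc} and the iteration in \S\ref{sec:it}, and combine them into the main theorems in \S\ref{sec:main}. Related work is discussed in \S\ref{sec:old} and \S\ref{sec:conc}.

\section{Definitions and existing theory}

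\subsection{The impedance problem and the MS formulation}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$, outward normal $n$ and diameter $L$. We assume that $\Omega$ is star-shaped with respect to a ball centred at the origin, so that $x\cdot n\ge\gamma L$ a.e.\ on $\Gamma$ for some $\gamma>0$. We write $(\cdot,\cdot)$ and $\N\cdot$ for the inner product and norm of $L^2(\Omega)$, and add a subscript $\Gamma$ for those of $L^2(\Gamma)$.

\begin{definition}[Interior impedance problem]
Given $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$, find $u\in H^1(\Omega)$ with
\begin{equation}\label{eq:iip}
\cL u:=\Delta u+k^2u=-f\ \text{ in }\Omega,\qquad \partial_nu-\ri ku=g\ \text{ on }\Gamma.
\end{equation}
\end{definition}

Let $V:=\{v\in H^1(\Omega):\Delta v\in L^2(\Omega),\ v|_\Gamma\in H^1(\Gamma),\ \partial_nv\in L^2(\Gamma)\}$. On $\Gamma$, the symbol $\nabla v$ means $\nabla_\Gamma v+n\,\partial_nv$. Set
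\[
\N v_\Hk^2:=\N{\nabla v}^2+k^2\N v^2,\qquad
\N v_{V_1}^2:=k^{-2}\N{\Delta v}^2+\N v_\Hk^2+\N{\nabla v}_\Gamma^2+k^2\N v_\Gamma^2 .
\]

\begin{definition}[MS formulation]
For $A,\beta\in\R$, let $\cM v:=x\cdot\nabla v-\ri k\beta v+\frac{d-1}2v$ and
\begin{align}
b(w,v)=b_{A,\beta}(w,v):={}&(w,v)_\Hk+(\cM w+Ak^{-2}\cL w,\cL v)\notag\\
&-\int_\Gamma\Big(\ri kw\,\overline{\cM v}+\cM w\,\overline{\partial_nv}+(x\cdot n)\big(k^2w\overline v-\nabla w\cdot\overline{\nabla v}\big)\Big)\rd s,\label{eq:b}\\
G(v):={}&(f,\cM v-Ak^{-2}\cL v)+(g,\cM v)_\Gamma.\notag
\end{align}
The MS formulation asks for $u\in V$ with $b(u,v)=G(v)$ for all $v\in V$.
\end{definition}

Fix $k_0>0$, an integer $p\ge2$, and $\beta_0\ge\frac L2(1+\frac4\gamma+\frac\gamma2)$. Unless stated otherwise,
\begin{equation}\label{eq:range}
k\ge k_0,\qquad 1/3\le A\le\max\{1/3,k^2\},\qquad\beta\ge\beta_0 .
\end{equation}
The constants in $\lesssim$, $\sim$ and $O(\cdot)$, and those called $c$ or $C$, may depend on $\Omega,k_0,p,\beta_0$, on the constants in Assumptions \ref{ass:V} and \ref{ass:u}, and on fixed cut-off functions. They do not depend on $k,h,A,\beta$ or the iteration number $m$.

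\begin{theorem}[Known properties of the MS formulation]\label{thm:MS}
(i) The solution of \eqref{eq:iip} lies in $V$, satisfies $\N u_{V_1}\lesssim\N f+\N g_\Gamma$, and solves the MS formulation for all real $A,\beta$.

(ii) $\Re\, b_{1/3,\beta_0}(v,v)\gtrsim\N v_{V_1}^2$ for all $v\in V$.
\end{theorem}
\begin{proof}[References for the proof]
See \cite[Proposition 3.2, Theorem 3.4 and Remark 3.6]{MS}, recalled in \cite[\S\S2.2--2.3]{DMS}.
\end{proof}

Every $w\in V$ solves \eqref{eq:iip} for suitable data, so Part (i) gives
\begin{equation}\label{eq:res}
b(w,v)=-(\cL w,\cM v)+Ak^{-2}(\cL w,\cL v)+(\partial_nw-\ri kw,\cM v)_\Gamma,\qquad w,v\in V.
\end{equation}
Let $a_{ST}(w,v):=(\nabla w,\nabla v)-k^2(w,v)-\ri k(w,v)_\Gamma$ be the standard sesquilinear form. By \eqref{eq:res} and Green's identity,
\begin{equation}\label{eq:dep}
b_{A,\beta}(w,v)=b_{0,0}(w,v)+Ak^{-2}(\cL w,\cL v)+\ri k\beta\,a_{ST}(w,v).
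\end{equation}

\subsection{Recap of known mesh conditions}\label{sec:old}

Following \cite[Definition 2.3]{DMS}, we call a method \emph{$hk^a$-accurate} if for each $\epsilon\in(0,1)$ there is $C(\epsilon)>0$ such that the relative $\Hk$ error of the Galerkin solution is at most $\epsilon$ whenever $k\ge k_0$ and $hk^a\le C(\epsilon)$.

For the standard formulation with degree $p$ and oscillatory data, $a=(2p+1)/(2p)$ suffices. This goes back to Ihlenburg and Babu\v ska \cite{IB} in 1-d. In higher dimensions, error bounds under this condition were proved by Du and Wu \cite{DW} and, in much greater generality, by Galkowski and Spence \cite{GS}, using elliptic regularity. For the MS formulation, the best exponents that we know of are those of \cite{DMS} in the table above.

\section{Accuracy of the Galerkin method}\label{sec:acc}

\subsection{The discrete space and the class of solutions}

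\begin{assumption}[Approximation]\label{ass:V}
The space $V_N\subset H^2(\Omega)$ has a finite real basis, and for each $w\in H^{p+1}(\Omega)$ there is $w_N\in V_N$ with
$\N{w-w_N}_{H^j(\Omega)}\lesssim h^{p+1-j}\N w_{H^{p+1}(\Omega)}$ for $j=0,1,2$.
\end{assumption}

\begin{assumption}[Oscillatory solutions with controlled data]\label{ass:u}
The solution $u\ne0$ satisfies
\[
k^{-p}\N u_{H^{p+1}(\Omega)}+\N f+\N g_\Gamma\lesssim\N u_\Hk.
\]
\end{assumption}

For $p=3$, Assumption \ref{ass:V} is the property of the Hermite spaces used in the proof of \cite[Proposition 3.7]{DMS}, and Assumption \ref{ass:u} follows from \cite[Assumptions 3.4 and 5.1]{DMS}. We denote the Galerkin solution of the MS formulation by $u_N\in V_N$, and put $e:=u-u_N$.

\subsection{Error bounds from continuity in two norms}

We measure the two arguments of $b$ in different norms. This device, and the subsequent balancing of the least-squares weight against $h$, come from the analysis of streamline-diffusion methods \cite{JNP}. The interpretation of the MS formulation as a stabilised method is in \cite[Remark 2.11]{DMS}. Define
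\begin{align}
\N v_E^2&:=\N v_{V_1}^2+(A-\tfrac13)k^{-2}\N{\cL v}^2+(\beta-\beta_0)k^2\N v_\Gamma^2,\label{eq:E}\\
\N v_*&:=\N v_E+kA^{-1/2}\N{\cM v}+\N{\cM v}_\Gamma.\notag
\end{align}
We repeatedly use the bounds
\begin{equation}\label{eq:basic}
A^{1/2}k^{-1}\N{\cL v}+\beta^{1/2}k\N v_\Gamma\lesssim\N v_E,\qquad|\cM v|\lesssim|\nabla v|+\beta k|v|.
\end{equation}

\begin{lemma}[Coercivity and continuity]\label{lem:cc}
For all $v,w\in V$,
\begin{gather}
\Re\, b(v,v)\gtrsim\N v_E^2,\qquad \big|b(w,v)+\overline{b(v,w)}\big|\lesssim\N w_E\N v_E,\label{eq:coer}\\
|b(w,v)|+|b(v,w)|\lesssim\N w_*\N v_E\lesssim\beta kA^{-1/2}\N w_E\N v_E,\label{eq:cont}\\
|G(v)|\lesssim\beta\big(\N f+\N g_\Gamma\big)\N v_E.\label{eq:G}
\end{gather}
If $\beta=\beta_0$, then also
\begin{equation}\label{eq:lead}
b(w,v)=(\cM w,\cL v)+O(\N w_E\N v_E).
\end{equation}
\end{lemma}
\begin{proof}
Since $\Re(\ri k\,a_{ST}(v,v))=k^2\N v_\Gamma^2$, coercivity follows from \eqref{eq:dep} and Theorem \ref{thm:MS}(ii). By \eqref{eq:basic}, $k\N w_\Gamma\N{\cM v}_\Gamma\lesssim\N w_E\N v_E$. Hence \eqref{eq:b} and \eqref{eq:res} give, respectively,
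\begin{align*}
b(w,v)&=(\cM w,\cL v)-(\cM w,\partial_nv)_\Gamma+O(\N w_E\N v_E),\\
\overline{b(v,w)}&=-(\cM w,\cL v)+(\cM w,\partial_nv)_\Gamma+O(\N w_E\N v_E).
\end{align*}
These imply the second bound in \eqref{eq:coer}, the first in \eqref{eq:cont}, and \eqref{eq:lead}. Finally, $\N{\cM w}\lesssim\beta\N w_E$, $\N{\cM w}_\Gamma\lesssim\beta^{1/2}\N w_E$ and $A\lesssim k^2$. These give the second bound in \eqref{eq:cont}, and \eqref{eq:G}.
\end{proof}

For $H>0$, set
\[
[w]_H:=H^{-1}\N w+\N{\nabla w}+H\N{\cL w}+H^{1/2}\N{\nabla w}_\Gamma,\qquad
\Lambda_H:=\frac{A^{1/2}}{Hk}+\frac k{A^{1/2}}.
\]
Assumption \ref{ass:V} and the multiplicative trace inequality $\N v_\Gamma^2\lesssim\N v\,\N v_{H^1(\Omega)}$ imply
\begin{equation}\label{eq:app}
[w-w_N]_H\lesssim H^p\N w_{H^{p+1}(\Omega)}\qquad\text{for }h\le H\le1/k.
\end{equation}

\begin{lemma}\label{lem:star}
If $\beta Hk\le\beta_0$, then $\N w_*\lesssim\Lambda_H[w]_H$ for all $w\in V$.
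\end{lemma}
\begin{proof}
Let $[w]_H=1$. Since $Hk\le\beta_0/\beta\le1$, we have $\N w_\Hk+\N{\cM w}\lesssim1$ and $\N w_\Gamma\lesssim H^{1/2}$. Thus $\N{\nabla w}_\Gamma+\beta k\N w_\Gamma\lesssim H^{-1/2}$. Also $\N{\Delta w}+\N{\cL w}\lesssim H^{-1}$. Altogether $\N w_*\lesssim\Lambda_H+H^{-1/2}$, and $2H^{-1/2}\le\Lambda_H$ by the arithmetic--geometric mean inequality.
\end{proof}

\begin{proposition}[Error in the energy norm]\label{prop:energy}
Suppose that Assumptions \ref{ass:V} and \ref{ass:u} hold and $\beta hk\le\beta_0$. Then
\[
\N e_\Hk\le\N e_E\lesssim\cE\,\N u_\Hk,\qquad\cE:=A^{1/2}(hk)^{p-1}+kA^{-1/2}(hk)^p.
\]
\end{proposition}
\begin{proof}
Note that $\cE=\Lambda_h(hk)^p$. Galerkin orthogonality, \eqref{eq:cont}, Lemma \ref{lem:star} and \eqref{eq:app} give
\begin{equation}\label{eq:go}
|b(e,w)|=|b(e,w-w_N)|\lesssim\cE\,k^{-p}\N w_{H^{p+1}(\Omega)}\N e_E\qquad\text{for all }w\in H^{p+1}(\Omega).
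\end{equation}
Take $w=u$, and use $\N e_E^2\lesssim|b(e,e)|=|b(e,u)|$.
\end{proof}

\subsection{Error bounds from duality for large $\beta$}

For every $A$ we have $\cE^2\ge4k(hk)^{2p-1}$, so Proposition \ref{prop:energy} alone cannot answer Q2. We gain the missing power of $hk$ by increasing $\beta$ and using a duality argument in the tradition of Schatz \cite{Sch}. The adjoint solution is only known to lie in $V$. We approximate it by splitting it in frequency, an idea due in this context to Melenk and Sauter \cite{MeSa}.

\begin{lemma}[Approximation of elements of $V$]\label{lem:rough}
Suppose that Assumption \ref{ass:V} holds, $k\ge1$ and $h\le H\le1/k$. For each $z\in V$ there is $z_N\in V_N$ with
\[
[z-z_N]_H\lesssim\omega\big(\N z_{V_1}+\N{\cL z}\big),\qquad\omega:=(Hk)^p+k^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\N z_{V_1}+\N{\cL z}=1$ and $\Omega^+:=\R^d\setminus\overline\Omega$.

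\emph{Step 1: extension.} Since $\Omega$ is star-shaped with respect to a ball, the map $(t,x)\mapsto tx$ is bi-Lipschitz from $[1,2]\times\Gamma$ onto $2\overline\Omega\setminus\Omega$. Extend $z$ by setting $z(tx):=\max\{0,1-k(t-1)\}z(x)$ for $x\in\Gamma$ and $t\ge1$. Then $z\in H^1(\R^d)$ and
\begin{equation}\label{eq:ext}
\N z_{H^1_k(\Omega^+)}^2\lesssim k^{-1}\big(\N{\nabla_\Gamma z}_\Gamma^2+k^2\N z_\Gamma^2\big)\lesssim k^{-1}.
\end{equation}
For $\phi\in H^1(\R^d)$, Green's identity in $\Omega$ and the bound $\N\phi_\Gamma\lesssim k^{-1/2}\N\phi_\Hk$ give
\begin{align*}
\Big|\int_{\R^d}\big(\nabla z\cdot\overline{\nabla\phi}-k^2z\overline\phi\big)\rd x\Big|
&\le\N{\cL z}\N\phi+\N{\partial_nz}_\Gamma\N\phi_\Gamma+\N z_{H^1_k(\Omega^+)}\N\phi_{H^1_k(\Omega^+)}\\
&\lesssim k^{-1/2}\N\phi_{H^1_k(\R^d)}.
\end{align*}
In terms of the Fourier transform, this says that
\begin{equation}\label{eq:ft}
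\int_{\R^d}\frac{(|\xi|^2-k^2)^2}{|\xi|^2+k^2}|\widehat z|^2\rd\xi\lesssim k^{-1},
\qquad\text{and hence}\qquad\int_{|\xi|>2k}|\xi|^2|\widehat z|^2\rd\xi\lesssim k^{-1}.
\end{equation}

\emph{Step 2: truncation.} Define $y$ by $\widehat y:=\widehat z\,\mathbf 1_{\{|\xi|\le2/H\}}$. Since $2/H\ge2k$, \eqref{eq:ft} implies
\begin{equation}\label{eq:zy}
H^{-1}\N{z-y}_{L^2(\R^d)}+\N{\nabla(z-y)}_{L^2(\R^d)}+H\N{\cL y}_{L^2(\R^d)}\lesssim k^{-1/2}.
\end{equation}
Using $\N z_{L^2(\R^d)}\lesssim k^{-1}$ for $|\xi|\le2k$, and \eqref{eq:ft} for $|\xi|>2k$, we also find
\begin{equation}\label{eq:yp}
\N y_{H^{p+1}(\R^d)}\lesssim k^p+H^{-p}k^{-1/2}=H^{-p}\omega.
\end{equation}

\emph{Step 3: the trace of $\nabla y$.} We estimate this trace from the exterior, where $y$ is small. Indeed, $\N y_{H^1(\Omega^+)}\lesssim\omega$ by \eqref{eq:ext} and \eqref{eq:zy}. The interpolation inequality on the Lipschitz set $\Omega^+$ gives
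\[
\N y_{H^2(\Omega^+)}\lesssim\N y_{H^1(\Omega^+)}^{1-1/p}\N y_{H^{p+1}(\Omega^+)}^{1/p}\lesssim H^{-1}\omega .
\]
As $y$ is smooth across $\Gamma$, the multiplicative trace inequality on $\Omega^+$ yields $H^{1/2}\N{\nabla y}_\Gamma\lesssim\omega$. For the original function $z\in V$ we have $H\N{\cL z}+H^{1/2}\N{\nabla z}_\Gamma\lesssim k^{-1/2}$. Together with \eqref{eq:zy}, this proves $[z-y]_H\lesssim\omega$. The lemma follows with $z_N:=y_N$, by \eqref{eq:app} and \eqref{eq:yp}.
\end{proof}

\begin{proposition}[Error for $k$-dependent $\beta$]\label{prop:dual}
Suppose that Assumptions \ref{ass:V} and \ref{ass:u} hold, $k\ge1$, and
\begin{equation}\label{eq:par}
A=k^{1-1/(2p)},\qquad\beta=\beta_0k^{1/(2p)}.
\end{equation}
If $\theta:=hk^{(2p+1)/(2p)}\le1$, then $\N e_\Hk\lesssim\theta^{p-1}\N u_\Hk$.
\end{proposition}
\begin{proof}
Put $H:=k^{-(2p+1)/(2p)}=h/\theta$. Then $\beta Hk=\beta_0$, $\Lambda_H=2H^{-1/2}$ and $(Hk)^p=k^{-1/2}$. Therefore
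\begin{equation}\label{eq:sizes}
\Lambda_H\,\omega\sim\beta^{1/2},\qquad\cE\le\theta^{p-1}\Lambda_H(Hk)^p\sim\theta^{p-1}\beta^{1/2}.
\end{equation}
Assume $e\neq0$, and let $z$ solve $\cL z=-e/\N e$ in $\Omega$ and $\partial_nz+\ri kz=0$ on $\Gamma$. Then $a_{ST}(e,z)=\N e$, and Theorem \ref{thm:MS}(i), applied to $\overline z$, gives $\N z_{V_1}+\N{\cL z}\lesssim1$. From \eqref{eq:b} with $\beta=0$, and $A\le k^2$, we obtain $|b_{A,0}(e,z)|\lesssim\N e_E$. Lemmas \ref{lem:star} and \ref{lem:rough} provide $z_N\in V_N$ with $\N{z-z_N}_*\lesssim\beta^{1/2}$. By \eqref{eq:dep}, Galerkin orthogonality and \eqref{eq:cont},
\[
k\beta\N e=|b(e,z-z_N)-b_{A,0}(e,z)|\lesssim\beta^{1/2}\N e_E.
\]
Green's identity now gives
\[
\N{\nabla e}^2=k^2\N e^2-(\cL e,e)+(\partial_ne,e)_\Gamma\lesssim\big(\beta^{-1}+A^{-1}+k^{-1}\big)\N e_E^2.
\]
Since $\beta\lesssim A\le k$, we conclude that $\N e_\Hk\lesssim\beta^{-1/2}\N e_E$. Now apply Proposition \ref{prop:energy} and \eqref{eq:sizes}.
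\end{proof}

\subsection{Lower bounds in one dimension}

\begin{definition}[Model problem]
In the \emph{model problem}, $\Omega$ is a bounded interval containing $0$, the solution is $u(x)=k^{-1}\re^{\ri kx}$, $p=3$, and $V_N$ consists of the $C^1$ piecewise cubics on a mesh of width $h$.
\end{definition}

Here $f=0$, $\N u_\Hk\sim1$, and Assumptions \ref{ass:V} and \ref{ass:u} hold. Up to translation and normalisation, this includes the 1-d example of \cite[\S3.3]{DMS}.

\begin{proposition}[Lower bounds on the Galerkin error]\label{prop:low}
For the model problem there are $c,k_1>0$ such that the following hold for $k\ge k_1$.

(i) Let $\beta=\beta_0$, $1/3\le A\le k^2$ and $\tau_*:=\min\{A^{-1/4},A^{1/6}k^{-1/3}\}$. There is a mesh, with element lengths in $\{h/2,h\}$ and $\tau_*/2\le hk\le\tau_*$, on which $\N e_\Hk\ge c$.

(ii) With the parameters \eqref{eq:par}, $\N e_\Hk\ge c$ on every uniform mesh with $1/2\le hk^{7/6}\le1$.

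(iii) Let $A=1/3$ and $\beta=\beta_0$. On every uniform mesh with $hk\le1$ we have $\N e_\Hk\lesssim hk+h^4k^5$. If moreover $k^{-4/3}\le h\le ck^{-5/4}$, then $\N e_\Hk\sim h^4k^5$.
\end{proposition}

Parts (i) and (iii) are caused by the discrete functions that vanish at all nodes. A related loss of accuracy for Hermite cubics, for first-order hyperbolic equations, was discovered by Dupont \cite{Du}.

In the next two lemmas we consider the model problem on a mesh with elements $K_j=(x_{j-1},x_j)$, midpoints $\mu_j$ and lengths $h_j\in[h/2,h]$. We write $\tau:=hk$ and assume $k^{-1}\le\tau\le1$, so that $h\le\tau^2$. On $K_j$, let $s:=2(x-\mu_j)/h_j$, and let $\av\cdot$ denote the mean value. Let $\Pi$ be the $L^2$ projection onto discontinuous piecewise linears. For $w\in V_N$, the function $w''$ is piecewise linear, so a scaling argument gives
\begin{equation}\label{eq:scal}
\N{(I-\Pi)\cL w}=k^2\N{(I-\Pi)w}\sim\tau^2\N{w''}.
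\end{equation}
For fixed $\chi\in C_c^\infty(\Omega)$ we have $\N{\cL(\chi u)}\lesssim1$ and $\N{\cL^2(\chi u)}\lesssim k$. Using $(\cL e,\cL(\chi u))=(e,\cL^2(\chi u))$ in \eqref{eq:b}, we obtain
\begin{equation}\label{eq:chi}
|b(e,\chi u)|\le C_\chi\,\beta\N e_\Hk.
\end{equation}

\begin{lemma}[From the energy norm to the $\Hk$ norm]\label{lem:transfer}
Let $\beta\tau\le\beta_0$.

(i) If $\N e\le\frac12\N u$, then $\N e_E\gtrsim A^{1/2}\tau^2$.

(ii) Given $c_1>0$, there are $c_2,k_1>0$ such that, if $k\ge k_1$ and $\N e_E\ge c_1\cE$, then $\N e_\Hk\ge c_2\cE^2/\beta$.
\end{lemma}
\begin{proof}
(i) By \eqref{eq:scal}, $\N{\cL u_N}\gtrsim\tau^2(k^2\N{u_N}-\N{\cL u_N})$. As $\tau\le1$ and $k\N{u_N}\gtrsim1$, it follows that $\N{\cL e}=\N{\cL u_N}\gtrsim k\tau^2$. Now use \eqref{eq:basic}.

(ii) In the bound $\N e_E^2\lesssim|b(e,u)|$, write $u=\chi u+(1-\chi)u$. By \eqref{eq:chi} and \eqref{eq:go},
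\[
\N e_E^2\le CC_\chi\,\beta\N e_\Hk+C\cE\,k^{-3}\N{(1-\chi)u}_{H^4(\Omega)}\N e_E,
\]
where $C$ does not depend on $\chi$. As $k\to\infty$, $k^{-3}\N{(1-\chi)u}_{H^4(\Omega)}\to\N{1-\chi}$. Fix $\chi$ with $C\N{1-\chi}<c_1/2$. For large $k$, the last term is then at most $\frac12\N e_E^2$ and can be absorbed.
\end{proof}

\begin{lemma}[Elementwise calculations]\label{lem:loc}
Let $\beta=\beta_0$.

(i) For $\phi\in V$ and $w\in V_N$,
\[
|b(\phi,w)|+|b(w,\phi)|\lesssim\Big(\N\phi_E+k\max_j\big(|\av{\cM\phi}|+|\av{s\cM\phi}|\big)+k\tau^2\N{\cM\phi}\Big)\N w_E .
\]

(ii) Fix a real $\chi\in C^\infty(\overline\Omega)$, and let $\eta_\chi$ be $\chi u$ minus its Hermite interpolant. Then $\N{\eta_\chi}_E\lesssim A^{1/2}\tau^2$, $\N{\cM\eta_\chi}\lesssim\tau^3$, $\N{\cL\eta_\chi}\lesssim k\tau^2$, and
\[
\av{\cM\eta_\chi}=O(\tau^4),\qquad\av{s\cM\eta_\chi}=-\frac{(kh_j)^3}{360}\big(x\chi\re^{\ri kx}\big)(\mu_j)+O(\tau^4).
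\]

(iii) Let $y\in C^2(\overline\Omega)$ and $Y>0$ satisfy $|y^{(l)}|\lesssim Yk^l$ for $l=0,1,2$. Define $v_y\in V_N$ by $v_y(x_j)=0$ and $v_y'(x_j)=y(x_j)$ for all $j$. Then $\N{v_y}_E\lesssim A^{1/2}Y/\tau$, $\N{\cM v_y}\lesssim Y$, and
\[
\av{\cM v_y}=O(Y\tau^2),\qquad\av{s\cM v_y}=\frac{h_j}{30}\big(5xy'+\ri k\beta y\big)(\mu_j)+O(Y\tau^2).
\]
Furthermore,
\begin{equation}\label{eq:pair}
(\cM v_y,\cL\eta_\chi)=\frac{k^3}{60}\sum_jh_j^3\big(xy\chi\re^{-\ri kx}\big)(\mu_j)+O(Yk\tau^3).
\end{equation}
\end{lemma}
\begin{proof}
(i) Write $(\cM\phi,\cL w)=(\Pi\cM\phi,\cL w)+(\cM\phi,(I-\Pi)\cL w)$. The bound on $b(\phi,w)$ follows from \eqref{eq:lead}, \eqref{eq:scal} and $\N{\cL w}+\N{w''}\lesssim k\N w_E$. The bound on $b(w,\phi)$ then follows from \eqref{eq:coer}.

(ii) In 1-d, $\cM\phi=x\phi'-\ri k\beta\phi$. If $\phi$ vanishes at all nodes, integration by parts gives
\begin{equation}\label{eq:mom}
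\av{\cM\phi}=-(1+\ri k\beta)\av\phi,\qquad\av{s\cM\phi}=-\frac{2\mu_j}{h_j}\av\phi-(2+\ri k\beta)\av{s\phi}.
\end{equation}
We have $(\chi u)^{(4)}=k^3\chi\re^{\ri kx}+O(k^2)$, $(\chi u)^{(5)}=O(k^4)$ and $k^2\le k^3\tau$. Taylor's theorem therefore gives, on $K_j$,
\[
\eta_\chi=\frac{k^3h_j^4}{384}\big(\chi\re^{\ri kx}\big)(\mu_j)\,(1-s^2)^2+R,\qquad|R^{(l)}|\lesssim k^3\tau h^{4-l},\quad l=0,1,2.
\]
This, \eqref{eq:mom} and $\av{(1-s^2)^2}=8/15$ prove (ii). With $P_2(s):=(3s^2-1)/2$, we also obtain
\begin{equation}\label{eq:Leta}
\cL\eta_\chi=\frac{k^3h_j^2}{12}\big(\chi\re^{\ri kx}\big)(\mu_j)\,P_2(s)+O(k\tau^3)\quad\text{on }K_j.
\end{equation}

(iii) On $K_j$ we have $v_y=-\frac{h_j}8(1-s^2)(\delta_j+s\sigma_j)$, where
\[
\delta_j:=y(x_j)-y(x_{j-1})=h_jy'(\mu_j)+O(Y\tau^2),\quad
\sigma_j:=y(x_j)+y(x_{j-1})=2y(\mu_j)+O(Y\tau^2).
\]
Thus $|v_y^{(l)}|\lesssim Yh^{1-l}$ for $l\le2$, which gives the norm bounds. Next, $\av{v_y}=-h_j\delta_j/12$ and $\av{sv_y}=-h_j\sigma_j/60$, so \eqref{eq:mom} gives the two moments. Finally, $v_y'=\frac12(\delta_js+\sigma_jP_2(s))$, whence $\cM v_y=\mu_jy(\mu_j)P_2(s)+O(Y\tau)$. Combining this with \eqref{eq:Leta} and $\av{P_2^2}=1/5$ proves \eqref{eq:pair}.
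\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
In (i) and (ii) we may assume $\N e\le\frac12\N u$, since otherwise $\N e_\Hk\gtrsim1$ already.

(i) We have $k^{-1/2}\lesssim\tau_*\le k^{-1/5}$; the upper bound follows from $\tau_*^{4}\tau_*^6\le A^{-1}\cdot Ak^{-2}$. For large $k$, choose a uniform mesh with $\tau_*/2\le\tau\le\tau_*$. Then $k^{-1}\le\tau\le1$ and $1/8\le\cE\le2$. Put $\Phi(x):=x+\frac\beta5\log x$ for $x>0$, and bisect each element whose midpoint $x$ satisfies $x>0$ and $\cos(k\Phi(x))<0$.

Fix a non-zero $\chi_0\in C_c^\infty(\Omega\cap(0,\infty))$ with $\chi_0\ge0$. On the bisected mesh, let $v:=v_y$ with
\[
y(x):=Y\chi_0(x)\,x^{-\ri k\beta/5},\qquad Y:=\tau A^{-1/2}.
\]
Then $5xy'+\ri k\beta y=O(Y)$ and $Yk\tau^2\le1$. By Lemma \ref{lem:loc}, $\N v_E\lesssim1$, and $|b(v,w)|\lesssim\N w_E$ for all $w\in V_N$. Since $b(e,v)=0$, \eqref{eq:coer} gives $|b(v,e)|\lesssim\N e_E$. Write $\eta_1$ for $\eta_\chi$ with $\chi\equiv1$. Then $e-\eta_1\in V_N$, so \eqref{eq:lead} and Lemma \ref{lem:transfer}(i) yield
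\begin{equation}\label{eq:up}
|(\cM v,\cL\eta_1)|\lesssim|b(v,e)|+|b(v,e-\eta_1)|+\N{\eta_1}_E\lesssim\N e_E+A^{1/2}\tau^2\lesssim\N e_E.
\end{equation}

Let $F(t):=\max\{\cos t,\frac14\cos t\}$. This function is Lipschitz and periodic, with mean $3/(4\pi)$. By the bisection rule, $(h_j/h)^2\cos(k\Phi(\mu_j))=F(k\Phi(x))+O(\tau)$ for $x\in K_j$, whenever $K_j$ meets the support of $\chi_0$. Hence \eqref{eq:pair} gives
\[
\Re(\cM v,\cL\eta_1)=\frac{Yk\tau^2}{60}\Big(\int x\chi_0(x)F(k\Phi(x))\rd x+O(\tau)\Big).
\]
Since $\Phi'>0$, the integral tends to $\frac3{4\pi}\int x\chi_0\rd x>0$ as $k\to\infty$. The integral does not depend on $A$, and $\tau\le k^{-1/5}$. So, for $k$ larger than a constant independent of $A$, \eqref{eq:up} implies $\N e_E\gtrsim kA^{-1/2}\tau^3$. With Lemma \ref{lem:transfer}(i) we get $\N e_E\gtrsim\cE$, and Lemma \ref{lem:transfer}(ii) completes the proof.

(ii) Here $\beta\tau\le\beta_0$ and $A^{1/2}\tau^2\sim\cE\sim k^{1/12}\sim\beta^{1/2}$. Apply both parts of Lemma \ref{lem:transfer}.

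(iii) If $\tau\le k^{-1}$, the upper bound follows from Proposition \ref{prop:energy}. Let $k^{-1}\le\tau\le1$ and $\rho:=k\tau^4=h^4k^5$. On $\overline\Omega$ we have $|x|\le(1-\gamma)L$, and so
\[
5x+\beta\ge L\big(5\gamma+2/\gamma-9/2\big)\ge L\big(2\sqrt{10}-9/2\big)>0 .
\]
For fixed real $\chi\in C^\infty(\overline\Omega)$, we may therefore define
\[
y_\chi(x):=\frac{\ri\tau^2x\chi(x)}{12(5x+\beta)}\re^{\ri kx},\qquad\zeta_\chi:=\eta_\chi-v_{y_\chi}.
\]
Apply Lemma \ref{lem:loc} with $Y=\tau^2$. The leading terms of $\av{s\cM\eta_\chi}$ and $\av{s\cM v_{y_\chi}}$ coincide, so both moments of $\cM\zeta_\chi$ are $O(\tau^4)$. Consequently
\begin{equation}\label{eq:zeta}
\N{\zeta_\chi}_E+\N{v_{y_\chi}}_E\lesssim\tau,\qquad|b(\zeta_\chi,w)|+|b(w,\zeta_\chi)|\lesssim(\tau+\rho)\N w_E\quad\text{for }w\in V_N.
\end{equation}
Take $w:=e-\zeta_1\in V_N$. Then $\N w_E^2\lesssim|b(w,w)|=|b(\zeta_1,w)|$, so $\N w_E\lesssim\tau+\rho$. This proves the upper bound.

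Now fix a non-zero $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$. Since $\chi u-\zeta_\chi\in V_N$,
\[
b(e,\chi u)=b(e,\zeta_\chi)=b(\zeta_1,\eta_\chi)-b(\zeta_1,v_{y_\chi})+b(w,\zeta_\chi).
\]
The last two terms are $O((\tau+\rho)^2)$ by \eqref{eq:zeta}. By \eqref{eq:lead} and Lemma \ref{lem:loc}(ii), the first equals $-(\cM v_{y_1},\cL\eta_\chi)+O(\tau^3+\rho\tau)$. The sum in \eqref{eq:pair} is $h^2$ times a Riemann sum, and we arrive at
\[
b(e,\chi u)=-\frac{\ri\rho}{720}\int_\Omega\frac{x^2\chi(x)}{5x+\beta}\rd x+O\big((\tau+\rho)^2\big).
\]
The integral is positive. If $k^{-4/3}\le h\le ck^{-5/4}$, then $\tau\le\rho\le c^4$. For small $c$ we thus have $|b(e,\chi u)|\gtrsim\rho$, and \eqref{eq:chi} gives the lower bound.
\end{proof}

\section{Iterative solution of the linear system}\label{sec:it}

\subsection{Recap of the field-of-values bound}

For a Hermitian positive-definite matrix $\mD$, let $\langle\mathbf v,\mathbf w\rangle_\mD:=\mathbf w^*\mD\mathbf v$. Weighted GMRES minimises the $\mD$-norm of the residual $\mathbf r^m$ over the $m$th Krylov space.

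\begin{theorem}[Elman-type estimate]\label{thm:elman}
There is an absolute constant $c>0$ with the following property. If $\mathsf C\ne0$ and $|\langle\mathsf C\mathbf v,\mathbf v\rangle_\mD|\ge\kappa^{-1}\N{\mathsf C}_\mD\N{\mathbf v}_\mD^2$ for all $\mathbf v$, then weighted GMRES applied to a system with matrix $\mathsf C$ satisfies $\N{\mathbf r^m}_\mD\le12\,\re^{-cm/\kappa}\N{\mathbf r^0}_\mD$.
\end{theorem}
\begin{proof}[References for the proof]
This is the bound of Beckermann, Goreinov and Tyrtyshnikov \cite{BGT}, in the weighted form of \cite[Corollary 5.4]{BDGST} and \cite[Corollary 4.2]{DMS}.
\end{proof}

\subsection{Upper bounds on the number of iterations}

Let $\mathsf B\mathbf u=\mathbf g$ be the Galerkin system in a real basis of $V_N$. Let $\mD$ and $\mD^{(1)}$ be the Gram matrices of the inner products of $\N\cdot_E$ and $\N\cdot_{V_1}$. Both are real, symmetric and positive definite. For $A=1/3$ and $\beta=\beta_0$, both equal the preconditioner of \cite[Theorem 5.2]{DMS}. We denote by $u_N^m\in V_N$ the function given by the $m$th iterate of $\mD$-weighted GMRES for $\mD^{-1}\mathsf B\mathbf u=\mD^{-1}\mathbf g$, started from zero.

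\begin{proposition}[Algebraic error]\label{prop:gm}
Under Assumption \ref{ass:u},
\[
\N{u_N-u_N^m}_\Hk\lesssim\beta\exp\Big(-\frac{cmA^{1/2}}{\beta k}\Big)\N u_\Hk .
\]
If $\beta=\beta_0$, $A\le k$, and $\mD$ is replaced by $\mD^{(1)}$, then $\N{u_N-u_N^m}_\Hk\lesssim\re^{-cm/k}\N u_\Hk$.
\end{proposition}
\begin{proof}
If $\mathbf w,\mathbf v$ represent $w,v\in V_N$, then $\langle\mD^{-1}\mathsf B\mathbf w,\mathbf v\rangle_\mD=b(w,v)$. By Lemma \ref{lem:cc}, Theorem \ref{thm:elman} applies with $\kappa\lesssim\beta kA^{-1/2}$. Moreover,
\[
\N{\mathbf r^m}_\mD=\sup_{0\ne v\in V_N}\frac{|b(u_N-u_N^m,v)|}{\N v_E}\gtrsim\N{u_N-u_N^m}_E,\qquad
\N{\mathbf r^0}_\mD=\sup_{0\ne v\in V_N}\frac{|G(v)|}{\N v_E}\lesssim\beta\N u_\Hk.
\]
This proves the first bound. If $\beta=\beta_0$ and $A\le k$, then the inequality $\N{\cL v}\lesssim k\N v_{V_1}$ gives $|b(w,v)|\lesssim k\N w_{V_1}\N v_{V_1}$ and $|G(v)|\lesssim(\N f+\N g_\Gamma)\N v_{V_1}$. The same argument in the norm $\N\cdot_{V_1}$ proves the second bound.
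\end{proof}

\subsection{A lower bound on the number of iterations}

\begin{proposition}\label{prop:gmlow}
Consider the model problem with $\beta=\beta_0$. There is $c>0$ such that, for all $k,A$ as in \eqref{eq:range}, there is $h_0=h_0(k,A)>0$ with
\[
\N{u-u_N^m}_\Hk\ge c\N u_\Hk\qquad\text{whenever }m\le ckA^{-1/2}\text{ and }h\le h_0.
\]
\end{proposition}
\begin{proof}
We may assume $m\ge1$. Define the bounded, injective operator $T$ on $V=H^2(\Omega)$ by $(Tw,v)_E=b(w,v)$. Let $r:=Tu$, so that $(r,v)_E=G(v)$, and let $\mathcal K^m:=\operatorname{span}\{r,Tr,\dots,T^{m-1}r\}$.

\emph{Step 1: the structure of $\mathcal K^m$.} Put
\[
D_k:=-\ri k^{-1}\frac{\mathrm d}{\mathrm dx},\qquad Q(\xi):=1+\xi^2+\xi^4+(A-\tfrac13)(\xi^2-1)^2,
\]
and let $X_\ell$ be the kernel of $Q(D_k)^\ell$ on $\Omega$. Test with $v\in C_c^\infty(\Omega)$, and use \eqref{eq:E}, \eqref{eq:res} and $f=0$. This gives $Q(D_k)r=0$ and $k^2Q(D_k)Tw=\mathcal Bw$, where $\mathcal B$ is a differential operator whose coefficients are polynomials of degree at most one. Differentiation preserves $X_\ell$, and multiplication by $x$ maps $X_\ell$ into $X_{\ell+1}$. Hence $TX_\ell\subset X_{\ell+2}$ and $\mathcal K^m\subset X_{2m}$.

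\emph{Step 2: $u$ is far from $X_{2m}$.} The polynomial $Q(1+t)$ has constant term $3$, and its coefficient of $t^j$ is $O(A^{j/2})$. So the even polynomial $Q(1+t)Q(1-t)/9$ has modulus at most $(1+CAt^2)^4$ on $\R$. Since $|\sin t/t|\le(1+t^2/3)^{-1/2}$ on $\R$, there is an integer $M$, independent of $A$, such that
\[
\Psi(\xi):=\frac{Q(\xi)Q(2-\xi)}9\left(\frac{\sin(A^{1/2}(\xi-1))}{A^{1/2}(\xi-1)}\right)^M
\]
satisfies $|\Psi|\le1$ on $\R$. Also $\Psi(1)=1$. Fix $\chi\in C_c^\infty(\Omega)$ with $\int\chi\rd x=1$, and set $\varphi:=\Psi(D_k)^{2m}(\chi\re^{\ri kx})$, where $\Psi(D_k)$ acts as a Fourier multiplier on $\R$.

Each factor of the form $\sin t/t$ acts by convolution with a function supported in $|x|\le A^{1/2}/k$. Therefore, if $m\le ckA^{-1/2}$ with $c$ small, then $\varphi=Q(D_k)^{2m}\varphi_1$ for some $\varphi_1\in C_c^\infty(\Omega)$. In particular, $\varphi$ is $L^2$-orthogonal to $X_{2m}$. By Plancherel's theorem $\N\varphi\le\N\chi$, and $(\varphi,\re^{\ri kx})=\Psi(1)^{2m}\int\chi\rd x=1$. Thus
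\begin{equation}\label{eq:dist}
k\N{u-w}\ge1/\N\chi\qquad\text{for all }w\in\mathcal K^m.
\end{equation}

\emph{Step 3: the discrete Krylov space.} Let $P_N$ be the $E$-orthogonal projection onto $V_N$. Then $u_N^m$ lies in the span of $(P_NT)^jP_Nr$, $0\le j<m$. For fixed $k$ and $A$, $P_N\to I$ strongly as $h\to0$, so these vectors converge in $V$ to $T^jr$. The limits are linearly independent. Indeed, otherwise $\mathcal K^m$ would be invariant under the injective operator $T$, and so would contain $u$, contrary to \eqref{eq:dist}. The $L^2$ distance from $u$ to the discrete Krylov space therefore converges to its distance from $\mathcal K^m$. Since only finitely many $m$ are involved, the result follows.
\end{proof}

\section{The total error of the GMRES iterate}\label{sec:main}

We can now state the main results. Recall that $\Omega$ is Lipschitz and star-shaped with respect to a ball, and that $p\ge2$. The aim is the bound
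\begin{equation}\label{eq:goal}
\N{u-u_N^m}_\Hk\le\epsilon\,\N u_\Hk.
\end{equation}

\begin{theorem}[MS with fixed $\beta$]\label{thm:1}
Suppose that Assumptions \ref{ass:V} and \ref{ass:u} hold and $\beta=\beta_0$. For $k,A$ as in \eqref{eq:range} and $hk\le1$,
\begin{equation}\label{eq:total}
\frac{\N{u-u_N^m}_\Hk}{\N u_\Hk}\lesssim A^{1/2}(hk)^{p-1}+\frac k{A^{1/2}}(hk)^p+\exp\Big(-\frac{cmA^{1/2}}k\Big).
\end{equation}
In particular, given $0<\epsilon<1$, there are $C(\epsilon),m_0(\epsilon)>0$, independent of $h$ and $k$, such that \eqref{eq:goal} holds in each of the following cases.

(i) $A=1/3$, $k\ge k_0$, and
\[
hk^{(p+1)/p}\le C(\epsilon),\qquad m\ge m_0(\epsilon)\,k.
\]

(ii) $\frac{2p}{2p-1}\le a\le\frac p{p-1}$, $A=k^{2(p-1)(a-1)}$, $k\ge\max\{1,k_0\}$, and
\[
hk^a\le C(\epsilon),\qquad m\ge m_0(\epsilon)\,k^{p-(p-1)a}.
\]
For $a=2p/(2p-1)$ one may also use $\mD^{(1)}$ in place of $\mD$, with $m\ge m_0(\epsilon)k$.
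\end{theorem}

\begin{theorem}[MS with $k$-dependent $\beta$]\label{thm:2}
Suppose that Assumptions \ref{ass:V} and \ref{ass:u} hold. Let $k\ge\max\{1,k_0\}$, $A=k^{1-1/(2p)}$ and $\beta=\beta_0k^{1/(2p)}$. Given $0<\epsilon<1$, there are $C(\epsilon),m_0(\epsilon)>0$, independent of $h$ and $k$, such that \eqref{eq:goal} holds if
\[
hk^{(2p+1)/(2p)}\le C(\epsilon)\quad\text{and}\quad m\ge m_0(\epsilon)\,k^{(2p+3)/(4p)}\log(2k).
\]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:3}
Consider the model problem, for which $d=1$ and $p=3$.

(i) None of the mesh exponents $4/3$, $a$ and $7/6$ in Theorems \ref{thm:1} and \ref{thm:2} can be lowered, even for meshes whose element lengths differ by a factor of at most two. On this class of meshes, no choice of $A=A(k)$ in \eqref{eq:range} with $\beta=\beta_0$ is $hk^{a'}$-accurate for any $a'<6/5$.

(ii) On uniform meshes, the method with $A=1/3$ and $\beta=\beta_0$ is $hk^{a'}$-accurate if and only if $a'\ge5/4$.

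(iii) With the preconditioner $\mD$, the exponents $1$ and $3-2a$ (for $a<3/2$) in the conditions on $m$ in Theorem \ref{thm:1} cannot be lowered.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The bound \eqref{eq:total} follows from Propositions \ref{prop:energy} and \ref{prop:gm}. In (i), put $\theta:=hk^{(p+1)/p}$. Then $hk\le\theta k_0^{-1/p}$ and $k(hk)^p=\theta^p$, so $\cE$ is small when $\theta$ is. In (ii), put $\theta:=hk^a\le1$. Then
\[
\cE=\theta^{p-1}+k^{1-(2p-1)(a-1)}\theta^p\le2\theta^{p-1},\qquad kA^{-1/2}=k^{p-(p-1)a}.
\]
For $a=2p/(2p-1)$ we have $A\le k$, so the second bound of Proposition \ref{prop:gm} also applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Combine Propositions \ref{prop:dual} and \ref{prop:gm}. Here $\beta kA^{-1/2}=\beta_0k^{(2p+3)/(4p)}$, and the factor $\log(2k)$ compensates for the prefactor $\beta$ in Proposition \ref{prop:gm}.
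\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
(i) Since $u_N^m=u_N$ for large $m$, it suffices to consider $u_N$. In Proposition \ref{prop:low}(i) we have $\tau_*\le k^{-1/3}$ for $A=1/3$, $\tau_*\le k^{1-a}$ for $A=k^{4(a-1)}$, and $\tau_*\le k^{-1/5}$ for every $A$. In each case, if $a'$ is below the stated exponent, then $hk^{a'}\to0$ as $k\to\infty$ while the relative error stays bounded below. Proposition \ref{prop:low}(ii) gives the same conclusion for $7/6$.

(ii) Sufficiency follows from Proposition \ref{prop:low}(iii) for $k\ge k_1$, and from Proposition \ref{prop:energy} for $k_0\le k\le k_1$. For necessity, take $\frac c2k^{-5/4}\le h\le ck^{-5/4}$ in Proposition \ref{prop:low}(iii) and let $k\to\infty$.

(iii) Apply Proposition \ref{prop:gmlow} with $m=\lfloor ckA^{-1/2}\rfloor$, $k$ large and $h$ sufficiently small.
\end{proof}

\section{Conclusions}\label{sec:conc}

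\subsection{Summary of the roles of $A$ and $\beta$}

For fixed $\beta$, the bound \eqref{eq:total} shows that $A=1/3$ is too small. For cubics, raising $A$ to $k^{4/5}$ lowers the mesh exponent from $4/3$ to $6/5$ and the iteration count from $k$ to $k^{3/5}$. Larger values of $A$ give fewer iterations but require finer meshes, ending with the result of \cite{DMS} for $A=k^2$. To go below $6/5$ on general quasi-uniform meshes, within the range \eqref{eq:range}, one must let $\beta$ grow.

Theorem \ref{thm:3}(ii) shows that the exponent $6/5$ observed in \cite{DMS} for $A=1/3$ is not the asymptotic one. When $hk^{6/5}$ is constant, $h^4k^5$ grows only like $k^{1/5}$, which may explain why the experiments did not reveal this.

\subsection{Comparison with other work}

Ganesh and Morgenstern \cite{GM1} tuned $\beta$ numerically to reduce GMRES iteration counts, and extended the formulation to heterogeneous media \cite{GM2}. The idea of varying $\beta$ with $h$ and $k$ therefore appears in their work; Theorem \ref{thm:2} proves that a suitable choice improves the mesh condition. Other variational principles built on Rellich--Morawetz identities are studied in \cite{MMMPP}.

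Smaller iteration counts are known for the standard formulation when the preconditioner itself solves Helmholtz problems, either with weak absorption \cite{GGS} or on subdomains and a sufficiently resolved coarse space \cite{GST}. Those preconditioners are not symmetric positive definite. Monsuur \cite{Mon} uses a Hermitian positive-definite preconditioner for a first-order least-squares method, and observes linear growth in $k$ numerically. To our knowledge, Theorem \ref{thm:2} is the first result to combine a coercive formulation, the mesh condition $hk^{(2p+1)/(2p)}$ small, and a proved sublinear iteration count with a symmetric positive-definite preconditioner.

\subsection{Concluding remarks}

As in \cite{DMS}, the iteration counts assume that $\mD^{-1}$ is applied exactly. The cost of doing so may grow with $A$ and $\beta$, and we make no claim about total work. The regularity in Assumption \ref{ass:u} is a real restriction on domains with corners, although no additional regularity of the adjoint problem is needed. The lower bounds concern only the 1-d model problem, and the lower bound on iterations concerns only sufficiently fine meshes. We have not determined whether the iteration count in Theorem \ref{thm:2} is sharp.

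\end{document}
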